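# Fundamental Limits of Adaptive Data-Driven Control for Linear Time-Varying Systems with Lag-Dependent Variation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an unknown discrete-time linear time-varying (LTV) system can be driven to the origin when, for each lag $i$, its matrices change by at most $L_i$ over $i$ steps. The bounds are arbitrary and need not increase with $i$. After tightening them by the triangle inequality and the prior knowledge, let $L_{(j)}$ be the $j$-th smallest bound. For fully actuated systems with $n$ states, a known input matrix and a norm-ball prior, we prove that the best worst-case exponential rate of any deterministic causal controller lies between $L_{(n)}/5$ and $5L_{(n)}$. If the variations lie in scaled copies of one matrix ellipsoid with semi-axes $\sigma_1\ge\sigma_2\ge\cdots$, the rate equals $\max_j\sigma_jL_{(j)}$ up to a factor $O(\log n)$, which cannot be replaced by a constant. The upper bounds are also attained asymptotically without knowledge of the $L_i$. Finally, we give a model predictive control (MPC) scheme for underactuated systems with an unknown input matrix and bounded noise. It needs no robustly stabilizing gain. It requires a compact convex prior, uniform stabilizability when the dynamics are known in advance, and a smallness condition on the ordered bounds.

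**Index Terms.** Data-driven control, linear time-varying systems, adaptive control, fundamental limits, model predictive control.

## I. Introduction

Data from a time-varying system lose their value as the system changes, but not necessarily in the order of their age. For a plant with a daily cycle, a measurement from yesterday can be more useful than one from an hour ago. A basic question of data-driven control is which patterns of variation leave enough useful data for stabilization.

Classical adaptive control tolerates variations that are sufficiently small from one step to the next, at least on average [2]–[4]. Recent guarantees in terms of one-step variations use convex body chasing [5] or a least mean squares filter [6]. The online scheme in [7] treats Lipschitz variations, assuming that its matrix inequalities remain feasible. Periodic systems are treated with offline data in [8].

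Xie, Berberich and Allgöwer [1] brought these settings together by allowing a separate variation bound for every time lag. Their min-max MPC scheme is recursively feasible and stabilizing if a single gain robustly stabilizes the whole prior uncertainty set. Stability is thus already possible without data. When no such gain exists, they report a successful simulation but no guarantee. It remains open which lag-dependent bounds allow online data to compensate for a large prior set.

Limits that hold for all controllers are known in other settings. Examples are Lipschitz nonlinearities [9], the transients of unknown time-invariant systems [10], [11], and regret for LTV systems [12]. To our knowledge, none of these results covers general lag-dependent bounds.

In this paper, we answer the question up to an absolute constant for fully actuated systems with a known input matrix, a norm-ball prior and norm-bounded variations. Let $L_{(n)}$ be the $n$-th smallest of the tightened bounds. The optimal rate $\rho^\star$ over deterministic causal controllers satisfies
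$$\tfrac15L_{(n)}\le\rho^\star\le5L_{(n)}.$$
One number therefore summarizes the entire sequence of bounds, wherever the good lags are located. In particular, two bounds can permit stabilization together although neither does alone. For ellipsoidal bounds of a common shape, the $j$-th largest semi-axis is paired with the $j$-th smallest bound, and the result holds up to a logarithmic factor. The sufficiency part extends to general noisy systems that are uniformly stabilizable with known dynamics.

The upper bound combines Ruzsa's covering argument (see [13]) with a Kalman filter. The set-membership interpretation of this filter is due to [14], and its use for parameter tracking is classical [15]. The lower bound builds on the idea in [10] of defining a system matrix along directions that the state has not yet visited. Here such directions must be renewed forever, while the bounds at all lags are respected.

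Section II states the problem, and Section III develops the estimator. Section IV characterizes the optimal rate. Section V treats general systems with noise. Sections VI and VII contain examples and conclusions.

**Notations:** We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb I_{[a,b]}$ for the integers from $a$ to $b$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The $j$-th coordinate vector is $\mathsf e_j$, and $(x,u)$ is a stacked column vector.

## II. Problem Setup

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t,\qquad [A_t\;\,B_t]=[\bar A\;\,\bar B]+\Theta_tV, \tag{1}$$
with measured state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$. The matrices $\bar A$, $\bar B$ and $V\in\mathbb R^{d\times(n+m)}$ are known, and $V$ has rank $d$. The matrices $\Theta_t\in\mathbb R^{n\times d}$ are unknown. By absorbing an orthogonal factor into $\Theta_t$, we may write
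$$V=SO,\qquad S=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad OO^\top=I,$$
where $\sigma_1\ge\dots\ge\sigma_d>0$.

**Assumption 1.** There is a known compact convex set $\Sigma_p$ with $\Theta_t\in\Sigma_p$ for all $t\in\mathbb N$.

**Assumption 2.** For all $t\in\mathbb N$ and $i\ge1$, we have $\|\Theta_{t+i}-\Theta_t\|\le L_i$.

A sequence satisfying both assumptions is called *admissible*. A *controller* is any family of deterministic maps $u_t=\pi_t(x_0,\dots,x_t)$, so nonlinear laws and probing inputs are allowed. The *optimal rate* $\rho^\star$ is the infimum of all $\rho>0$ for which some controller and some constant $C$ ensure
$$\|x_t\|\le C\rho^t\|x_0\|$$
for all $t$, all $x_0$ and all admissible sequences.

**Remark 1.** For square $V$, Assumption 2 is the quadratic matrix inequality (QMI) of [1, Assumption 2] with $M_i=\operatorname{diag}(L_i^2I,-(V^\top V)^{-1})$. A first block $L_i^2UU^\top$ with invertible $U$ reduces to this case by a change of state coordinates. We thus cover centered ellipsoids of any common shape and arbitrary radii. We do not cover shapes or centers that depend on the lag. A known input matrix corresponds to $V=[V_x\;\,0]$.

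Set $L_0=0$ and $L_{-i}=L_i$. Throughout, the bounds are finite and satisfy
$$L_{i+j}\le L_i+L_j\qquad\text{for all } i,j\in\mathbb Z. \tag{2}$$
This entails no loss of generality. Given arbitrary bounds, some of which may be infinite, first cap them at the diameter of $\Sigma_p$. Then replace $L_i$ by the infimum of $\sum_kL_{i_k}$ over all finite integer decompositions $i=\sum_ki_k$. The admissible set is unchanged, because a path from $t$ to $t+i$ stays in $\mathbb N$ if its positive steps are taken first. We call the resulting bounds *tightened*.

We count and order the bounds by
$$N(\ell)=\#\{i\ge1:L_i<\ell\},\qquad L_{(k)}=\inf\{\ell>0:N(\ell)\ge k\}.$$
Our results use the two quantities
$$\gamma=\max_{1\le j\le d}\sigma_jL_{(j)},\qquad \Gamma=\min\sum_g\varsigma_gL_{(d_g)}. \tag{3}$$
The minimum is over all partitions of $\mathbb I_{[1,d]}$ into groups of consecutive indices. Group $g$ has $d_g$ elements, and $\varsigma_g$ is its largest $\sigma_j$.

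**Lemma 1.** For $\ell,\ell'>0$ and $j,k\ge1$, the following hold.

(i) $N(\ell)\ge k$ if and only if $\ell>L_{(k)}$.

(ii) $N(\ell+\ell')\ge N(\ell)+N(\ell')$ and $L_{(j+k)}\le L_{(j)}+L_{(k)}$.

(iii) $\Gamma\le\gamma\min\{1+\log_2d,\;2+2\log_2(\sigma_1/\sigma_d)\}$. If $\sigma_1=\sigma_d$, then $\Gamma\le\gamma=\sigma_1L_{(d)}$.

*Proof.* (i) The function $N$ is nondecreasing. Moreover, any $k$ bounds below $\ell$ are also below some smaller positive number.

(ii) Suppose the lags $i_1<\dots<i_a$ have bounds below $\ell$, and the lags $j_1<\dots<j_b$ have bounds below $\ell'$. By (2), the distinct lags $i_1,\dots,i_a,i_a+j_1,\dots,i_a+j_b$ have bounds below $\ell+\ell'$. The second claim now follows from (i).

(iii) Take the groups $\mathbb I_{[2^g,2^{g+1}-1]}\cap\mathbb I_{[1,d]}$. There are at most $1+\log_2d$ of them, and each contributes at most $\sigma_{2^g}L_{(2^g)}\le\gamma$. Alternatively, group the indices with $\sigma_j/\sigma_1\in(2^{-g-1},2^{-g}]$. There are at most $1+\log_2(\sigma_1/\sigma_d)$ such groups, and one with last index $j$ contributes at most $2\sigma_jL_{(j)}\le2\gamma$. For the last claim, use a single group. ∎

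## III. Data-Driven Characterization for Arbitrary Lags

In this section, we construct an estimator for data of the form
$$y_t=\Theta_tS\xi_t+\nu_t,\qquad\|\xi_t\|\le1,\quad\|\nu_t\|\le r/5, \tag{4}$$
where $r>\Gamma$ is fixed. No excitation condition is imposed on $\xi_t$. The first step is to choose a sparse periodic set of times whose dynamics approximate those at all other times.

**Lemma 2.** Let $\ell>L_{(k)}$. There exist an integer $p\ge1$, a set $\mathcal R\subseteq\mathbb I_{[0,p-1]}$ and a map $c:\mathbb I_{[0,p-1]}\to\mathcal R$ such that
$$L_p<\ell,\qquad|\mathcal R|\le p/k,\qquad L_{a-c(a)}<3\ell\quad\text{for all }a.$$

*Proof.* Let $\Lambda$ consist of $k$ positive lags with bounds below $\ell$, and let $p=\max\Lambda$. These lags are distinct modulo $p$. Choose a maximal set $\mathcal R$ whose translates $c+\Lambda$, $c\in\mathcal R$, are pairwise disjoint modulo $p$. Then $k|\mathcal R|\le p$.

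By maximality, for every $a$ there are $c(a)\in\mathcal R$ and $i,i'\in\Lambda$ with $a+i\equiv c(a)+i'\pmod p$. Both $|a-c(a)|$ and $|i'-i|$ are less than $p$. Hence $a-c(a)=i'-i+\epsilon p$ with $\epsilon\in\{-1,0,1\}$, and (2) gives the last claim. ∎

Fix a minimizing partition in (3), and choose numbers $r_g>\varsigma_gL_{(d_g)}$ with $\sum_gr_g=r$. Apply Lemma 2 with $k=d_g$ and $\ell=r_g/\varsigma_g$ to obtain $p_g$, $\mathcal R_g$ and $c_g$. We define three matrices.

- The matrix $\Psi_t$ has one column for each pair $(j,c)$, where $j$ is in a group $g$ and $c\in\mathcal R_g$. This column is $\sigma_j\Theta_{p_g\lfloor t/p_g\rfloor+c}\,\mathsf e_j$.
- The selection matrix $J_t$ maps $\mathsf e_j$ to the coordinate vector with index $(j,c_g(t\bmod p_g))$. In particular, $J_t^\top J_t=I$.
- The diagonal matrix $W_t$ has the entry $r_g/(2r)$ at index $(j,c)$ if $p_g$ divides $t+1$, and zero otherwise.

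The matrices $J_t$ and $W_t$ are known, while $\Psi_t$ is to be estimated. By Lemma 2, the columns of $\Theta_tS-\Psi_tJ_t$ in group $g$ form a block of norm at most $3r_g$. Therefore
$$\|\Theta_tS-\Psi_tJ_t\|\le3r. \tag{5}$$

Group $g$ contributes at most $p_g$ columns to $\Psi_t$. They change only when $p_g$ divides $t+1$, and then by at most $r_g$ each. Hence $\Psi_{t+1}=\Psi_t+D_tW_t^{1/2}$ for matrices $D_t$ such that, for all $T$,
$$\sum_{t<T}\operatorname{tr}W_t\le T\sum_g\frac{r_g}{2r}=\frac T2,\qquad\sum_{t<T}\|D_t\|_F^2\le T\sum_g r_g^2\,\frac{2r}{r_g}=2r^2T. \tag{6}$$

Starting from $\hat\Psi_0=0$ and $P_0=I$, the estimator is
$$\begin{aligned}
&\zeta_t=J_t\xi_t,\qquad e_t=y_t-\hat\Psi_t\zeta_t,\qquad s_t=1+\zeta_t^\top P_t\zeta_t,\\
&\hat\Psi_{t+1}=\hat\Psi_t+\frac{e_t\zeta_t^\top P_t}{s_t},\qquad P_{t+1}=P_t-\frac{P_t\zeta_t\zeta_t^\top P_t}{s_t}+W_t.
\end{aligned} \tag{7}$$
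Positive definiteness is preserved, since $P_{t+1}=(P_t^{-1}+\zeta_t\zeta_t^\top)^{-1}+W_t$. Let $E_t=\Psi_t-\hat\Psi_t$ and $\eta_t=y_t-\Psi_t\zeta_t$. By (4) and (5), $\|\eta_t\|\le3.2r$. The next lemma propagates a QMI for the estimation error.

**Lemma 3.** For any $\hat\Psi_t$ and any $P_t\succ0$, one step of (7) satisfies
$$E_{t+1}P_{t+1}^{-1}E_{t+1}^\top\preceq E_tP_t^{-1}E_t^\top+\eta_t\eta_t^\top+D_tD_t^\top-\frac{e_te_t^\top}{s_t}. \tag{8}$$

*Proof.* Define
$$X=[E_tP_t^{-1/2}\;\;\eta_t\;\;D_t],\quad Y=[P_t^{1/2}\;\;0\;\;W_t^{1/2}],\quad h^\top=[\zeta_t^\top P_t^{1/2}\;\;1\;\;0].$$
Then $h^\top h=s_t$, $Xh=e_t$ and $Yh=P_t\zeta_t$. Let $\Pi=I-hh^\top/s_t\succeq0$. Direct multiplication shows that $X\Pi X^\top$ is the right-hand side of (8), that $X\Pi Y^\top=E_{t+1}$, and that $Y\Pi Y^\top=P_{t+1}$. Thus
$$\begin{bmatrix}X\Pi X^\top&E_{t+1}\\E_{t+1}^\top&P_{t+1}\end{bmatrix}=\begin{bmatrix}X\\Y\end{bmatrix}\Pi\begin{bmatrix}X\\Y\end{bmatrix}^\top\succeq0,$$
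and a Schur complement yields (8). ∎

To bound the prediction errors, we use the storage function
$$\mathcal V_t=\frac1{5r}\operatorname{tr}(E_tP_t^{-1}E_t^\top)+\frac{5r}3\operatorname{tr}P_t.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $r>\Gamma$, and the data satisfy (4). There are numbers $\chi_t$, independent of the data, with $\sum_{t<T}\chi_t\le5rT$ for all $T$, such that one step of (7) from any $\hat\Psi_t$ and $P_t\succ0$ satisfies
$$\|e_t\|\le\mathcal V_t-\mathcal V_{t+1}+\chi_t. \tag{9}$$
Consequently,
$$\sum_{t<T}\|e_t\|\le5rT+C_0\qquad\text{for all }T, \tag{10}$$
where $C_0$ depends neither on the data nor on the admissible sequence.

*Proof.* Since $\|\zeta_t\|\le1$, we have $\|P_t\zeta_t\|\ge s_t-1$. Taking traces in (7) gives
$$\operatorname{tr}(P_t-P_{t+1}+W_t)\ge\frac{(s_t-1)^2}{s_t}=\frac34s_t-1+\frac{(s_t-2)^2}{4s_t}.$$
Hence $s_t\le\frac43\big(1+\operatorname{tr}(P_t-P_{t+1}+W_t)\big)$. Insert this bound and the trace of (8) into the elementary inequality
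$$\|e_t\|\le\frac{\|e_t\|^2}{5rs_t}+\frac{5rs_t}4.$$
The result is (9) with
$$\chi_t=\frac{(3.2r)^2+\|D_t\|_F^2}{5r}+\frac{5r}3(1+\operatorname{tr}W_t).$$
By (6), $\sum_{t<T}\chi_t\le(2.448+2.5)rT\le5rT$. Summing (9) proves (10), because $\mathcal V_T\ge0$ and $\mathcal V_0$ is bounded by Assumption 1. ∎

**Remark 2.** The matrix $P_t$ may grow without bound in directions that the data do not visit. Unlike the schemes in [1] and [7], we therefore do not seek a gain that stabilizes every model consistent with the data. Theorem 1 controls only the errors that actually occur. The size of the prior set affects $C_0$ but not the slope $5r$.

## IV. Optimal Decay Rate

In this section, the input matrix is known and has full row rank, and $\Sigma_p=\{\Theta:\|\Theta\|\le\alpha\}$. Write $O=[O_x\;\,0]$. After renaming $\bar Ax_t+\bar Bu_t$ as $u_t$, system (1) becomes
$$x_{t+1}=\Theta_tz_t+u_t,\qquad z_t=SO_xx_t. \tag{11}$$
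Section IV-A proves a limit for all controllers. Section IV-B gives controllers that approach it, and Section IV-C examines the remaining gap for ellipsoids.

### A. A Limit for Every Controller

**Theorem 2.** Consider (11). Let $k\in\mathbb I_{[1,d]}$ and $0<r\le\min\{\alpha,L_{(k)}/5\}$, and let $x_0$ be a positive multiple of $O_x^\top\mathsf e_1$. For every controller, there is an admissible sequence such that
$$\|x_t\|\ge(\sigma_kr)^t\|x_0\|\qquad\text{for all }t\in\mathbb N.$$

*Proof.* By Lemma 1,
$$N(r)+N(4r)\le N(5r)\le k-1. \tag{12}$$
Define $\varphi_i=\max\{0,r-L_i\}$ for $i\in\mathbb Z$. Then $\varphi_0=r$, and only finitely many $\varphi_i$ are nonzero. We will take
$$\Theta_s=\sum_{\tau\in\mathbb N}\varphi_{s-\tau}\,O_x^\top q_{\tau+1}q_\tau^\top, \tag{13}$$
where the $q_t\in\operatorname{span}\{\mathsf e_1,\dots,\mathsf e_k\}$ are unit vectors such that, for all $s<t$,
$$q_t^\top z_s=0\ \text{ if }L_{t-s}<r,\qquad q_t^\top q_s=0\ \text{ if }L_{t-s}<4r. \tag{14}$$
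Part I constructs these vectors together with the trajectory. Part II verifies admissibility.

**Part I:** Set $q_0=\mathsf e_1$. Suppose $x_0,\dots,x_t$ and $q_0,\dots,q_t$ have been defined. The controller determines $u_t$, and hence the vector
$$f_t=u_t+\sum_{\tau<t}\varphi_{t-\tau}\,O_x^\top q_{\tau+1}q_\tau^\top z_t.$$
By (12), condition (14) imposes at most $k-1$ homogeneous linear equations on $q_{t+1}$. Choose a unit solution, with its sign such that $q_{t+1}^\top SO_xf_t\ge0$. Define
$$x_{t+1}=f_t+r\,(q_t^\top z_t)\,O_x^\top q_{t+1}.$$

This recursion defines all $q_t$, and thus a fixed sequence (13). Every term of $\Theta_tz_t$ with $\tau>t$ vanishes, because either $\varphi_{t-\tau}=0$ or $q_\tau^\top z_t=0$. Therefore $x_{t+1}=\Theta_tz_t+u_t$, so the constructed trajectory is the closed-loop trajectory for this sequence.

We have $q_0^\top z_0=\sigma_1\|x_0\|>0$. Since $O_xO_x^\top=I$, induction gives
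$$q_{t+1}^\top z_{t+1}\ge r\,(q_t^\top z_t)\,q_{t+1}^\top Sq_{t+1}\ge\sigma_kr\,q_t^\top z_t>0.$$
The claimed bound follows from $\sigma_1\|x_t\|\ge q_t^\top z_t$.

**Part II:** Let $\mathcal T\subset\mathbb N$ be a finite set with $L_{\tau-\tau'}<4r$ for all $\tau,\tau'\in\mathcal T$. By (14), both $(q_\tau)_{\tau\in\mathcal T}$ and $(q_{\tau+1})_{\tau\in\mathcal T}$ are orthonormal families. Hence, for any scalars $a_\tau$,
$$\Big\|\sum_{\tau\in\mathcal T}a_\tau O_x^\top q_{\tau+1}q_\tau^\top\Big\|=\max_{\tau\in\mathcal T}|a_\tau|. \tag{15}$$
By (2), this applies to $\mathcal T_s=\{\tau:L_{s-\tau}<r\}$. Thus $\|\Theta_s\|=r\le\alpha$, which is Assumption 1.

Now fix $s,s'\in\mathbb N$. If $L_{s-s'}\ge2r$, then $\|\Theta_s-\Theta_{s'}\|\le2r\le L_{s-s'}$. Otherwise, (2) shows that (15) applies to $\mathcal T_s\cup\mathcal T_{s'}$, and
$$\|\Theta_s-\Theta_{s'}\|=\max_\tau|\varphi_{s-\tau}-\varphi_{s'-\tau}|\le\sup_\tau|L_{s-\tau}-L_{s'-\tau}|\le L_{s-s'}.$$
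This is Assumption 2. ∎

**Remark 3.** Suppose $SO_x=I$, and the given bounds satisfy (2) and $L_{(n)}\ge5\alpha$. Theorem 2 then gives $\rho^\star=\alpha$, a rate that the nominal deadbeat gain already attains. In this regime, online data cannot improve the worst-case rate at all.

### B. Closed-loop Guarantees

We now obtain the main result. The condition $L_i\le2\alpha$ in its statement holds for all tightened bounds.

**Theorem 3.** Consider (11) with bounds that satisfy (2) and $L_i\le2\alpha$.

(i) The optimal rate satisfies
$$\tfrac15\gamma\le\rho^\star\le5\Gamma\le5(1+\log_2d)\,\gamma.$$
In particular, for norm-bounded variations, i.e., $SO_x=I$,
$$\tfrac15L_{(n)}\le\rho^\star\le5L_{(n)}.$$

(ii) There is one controller, depending only on $SO_x$ and $\alpha$, such that $\limsup_{t\to\infty}\|x_t\|^{1/t}\le5\Gamma$ for every choice of the bounds, every sequence admissible for them, and every $x_0$.

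*Proof.* **Part I:** Since $L_{(k)}/5\le\alpha$, Theorem 2 gives $\rho^\star\ge\sigma_kL_{(k)}/5$ for every $k$. This is the lower bound.

For the upper bound, fix $r>\Gamma$. Once the state is zero, apply zero inputs. Until then, run (7) with
$$\xi_t=\frac{O_xx_t}{\|x_t\|},\qquad y_t=\frac{x_{t+1}-u_t}{\|x_t\|}, \tag{16}$$
and apply $u_t=-\|x_t\|\hat\Psi_t\zeta_t$. The data satisfy (4) with $\nu_t=0$, and $x_{t+1}=\|x_t\|e_t$. By (10) and the inequality of arithmetic and geometric means,
$$\frac{\|x_T\|}{\|x_0\|}=\prod_{t<T}\|e_t\|\le\Big(5r+\frac{C_0}T\Big)^T\le\exp\!\Big(\frac{C_0}{5r}\Big)(5r)^T.$$
Letting $r\downarrow\Gamma$ and using Lemma 1(iii) proves (i).

**Part II:** An estimator (7) with rational $r_g$ is specified by finitely many integers. Enumerate all such estimators, and run them on the data (16). Project each prediction $\hat\Psi_t\zeta_t$ onto the ball of radius $\alpha\sigma_1$. This ball contains $y_t$, so the errors do not increase, and they are now at most $2\alpha\sigma_1$.

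We use the following result [16, Theorem 2.2]. For $K$ predictors, $T$ rounds and a convex loss with values in $[0,1]$, a suitably tuned exponentially weighted average of the predictions has total loss at most that of the best predictor plus $\sqrt{(T/2)\ln K}$.

Divide time into epochs of lengths $1,2,3,\dots$. In epoch $k$, let $\hat y_t$ be this average of the first $k$ projected predictions, with loss $\|y_t-\hat y_t\|/(2\alpha\sigma_1)$. Apply $u_t=-\|x_t\|\hat y_t$. By time $T$, there have been $O(\sqrt T)$ epochs, each of length $O(\sqrt T)$. The excess loss over any fixed estimator is therefore $o(T)$.

For values $r>\Gamma$ arbitrarily close to $\Gamma$, one of the estimators satisfies (10). Hence $\limsup_T\frac1T\sum_{t<T}\|y_t-\hat y_t\|\le5\Gamma$. The mean inequality from Part I completes the proof. ∎

**Remark 4.** Theorem 3 is an adaptive counterpart of the small-gain condition. Without variation bounds, the optimal rate is $\sigma_1\alpha$, and only the largest singular value matters. With variation bounds, the $j$ strongest directions share the available data, and their contribution is $\sigma_jL_{(j)}$.

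### C. The Dimension Factor for Ellipsoidal Bounds

The next theorem shows that the factor $1+\log_2d$ in Theorem 3 cannot be replaced by a constant, even for Lipschitz variations.

**Theorem 4.** For every integer $M\ge1$, there is a system (11) with $d=n$, $\log_2\log_2n\le3M$ and $L_i=\min\{i,2\alpha\}$ for $i\ge1$, such that $\gamma\le6$ and $\rho^\star\ge\sqrt M/2$.

*Proof.* Let $K=M2^{M+1}$. Split $\mathbb R^n$ into coordinate subspaces $\mathcal X_l$ of dimension $3\cdot2^l$, for $l\in\mathbb I_{[M,2M+K-1]}$. Take $O_x=I$, and let $S=2^{-l}I$ on $\mathcal X_l$. Then $j\sigma_j\le6$ for all $j$, and $\log_2n\le2M+K+2\le2^{3M}$.

Let $k_t$ move back and forth between $M$ and $M+K$ in unit steps, with period $2K$. Set $I_t=\mathbb I_{[k_t,k_t+M-1]}$. Each $l$ belongs to $I_t$ at most $2M$ times per period. For unit vectors $q_{t,l}\in\mathcal X_l$, $l\in I_t$, define
$$v_t=\frac1{\sqrt M}\sum_{l\in I_t}q_{t,l},\qquad\Theta_s=\sum_{\tau\in\mathbb N}\sum_{l\in I_\tau}\varphi_l(s-\tau)\,v_{\tau+1}q_{\tau,l}^\top,$$
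where $\varphi_l(i)=\min\{2^{l-1},\max\{0,2^l-|i|\}\}$. We require
$$\begin{aligned}
q_{t,l}^\top x_s&=0&&\text{if }0<t-s<2^l,\\
q_{t,l}^\top q_{s,l}&=0&&\text{if }0<t-s\le2^{l+M+1}\text{ and }l\in I_s.
\end{aligned} \tag{17}$$
The first line imposes fewer than $2^l$ equations. The second imposes at most $2M(2^{l+M}/K+1)=2^l+2M\le2^{l+1}$. A unit solution in $\mathcal X_l$ therefore exists.

**Part I:** Fix a controller, choose the $q_{0,l}$ arbitrarily, and set $x_0=v_0$. As in Theorem 2, let $f_t$ be $u_t$ plus the terms of $\Theta_tSx_t$ with $\tau<t$. Choose the $q_{t+1,l}$ according to (17), with signs such that $q_{t+1,l}^\top f_t\ge0$. The terms with $\tau>t$ vanish by (17), so
$$x_{t+1}=f_t+\sum_{l\in I_t}2^{l-1}2^{-l}(q_{t,l}^\top x_t)\,v_{t+1}=f_t+\frac{\sqrt M}2(v_t^\top x_t)\,v_{t+1}.$$
By induction, $\|x_t\|\ge v_t^\top x_t\ge(\sqrt M/2)^t$.

**Part II:** The number and the norms of the nonzero terms in $\Theta_s$ are bounded in terms of $M$. Hence $\|\Theta_s\|\le\alpha$ for some $\alpha$ that depends only on $M$.

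The difference $\varphi_l(i+1)-\varphi_l(i)$ is $\pm1$ if $2^{l-1}<|i+\frac12|<2^l$, and zero otherwise. These ranges are disjoint for different $l$. Thus
$$\Theta_{s+1}-\Theta_s=\sum_{\tau\in\mathcal T}\pm\,v_{\tau+1}q_{\tau,l(\tau)}^\top$$
for a finite set $\mathcal T$ and levels $l(\tau)\in I_\tau$ with $|s-\tau+\frac12|<2^{l(\tau)}$.

Take distinct $\tau,\tau'\in\mathcal T$, so that $|\tau-\tau'|<2^{l(\tau)}+2^{l(\tau')}$. The vectors $q_{\tau,l(\tau)}$ and $q_{\tau',l(\tau')}$ either lie in different subspaces or are orthogonal by (17). If $l\in I_{\tau+1}\cap I_{\tau'+1}$, then $l(\tau),l(\tau')\le l+M$, so (17) also gives $q_{\tau+1,l}^\top q_{\tau'+1,l}=0$. Hence $v_{\tau+1}^\top v_{\tau'+1}=0$. Both families in the sum are orthonormal, so $\|\Theta_{s+1}-\Theta_s\|\le1$ and the sequence is admissible. ∎

## V. Adaptive MPC Scheme for General Noisy Systems

We return to (1), with any number of inputs and a possibly unknown input matrix, and add process noise:
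$$x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad\|\omega_t\|\le\bar\omega. \tag{18}$$
The bound $\bar\omega\ge0$ is known. Fix $b\ge1$ such that $\|[\bar A\;\,\bar B]+\Theta V\|\le b$ on $\Sigma_p$. In place of a robustly stabilizing gain, we assume stabilizability when the dynamics are known in advance.

**Assumption 3.** There are a known horizon $H\ge1$, known constants $\lambda\in(0,1)$ and $\kappa>0$, and a known compact convex set $\Sigma_H\subseteq\Sigma_p^H$ with the following properties. The set $\Sigma_H$ contains every window $(\Theta_t,\dots,\Theta_{t+H-1})$ of every admissible sequence. For each element of $\Sigma_H$ and each $x$, there are $H$ inputs of norm at most $\kappa\|x\|$ that steer the corresponding noise-free system from $x$ to a state of norm at most $\lambda\|x\|$.

**Remark 5.** Assumption 3 is necessary for uniform exponential stabilization. Suppose some controller ensures $\|(x_t,u_t)\|\le C\rho^t\|x_0\|$ with $\rho<1$ for all admissible noise-free systems. Take $\kappa=C$ and choose $H$ with $\lambda=C\rho^H<1$. Let $\Sigma_H$ be the set of all admissible windows. This set is compact and convex, because the admissible sequences form a shift-invariant convex set that is compact in the product topology.

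For $r>H\Gamma$, define
$$\mu=(1+\kappa)Hb^{H-1},\qquad\delta=\bar\omega\max\Big\{1,\frac5{\mu r}\Big\},\qquad\rho=\lambda+8H\mu b^{H-1}r.$$
For any $t_0$ and $h\in\mathbb I_{[0,H-1]}$, the sequence $k\mapsto\Theta_{t_0+kH+h}$ satisfies Assumption 2 with the bounds $HL_i$, since $L_{Hi}\le HL_i$. We use one estimator $(\hat\Psi^h,P^h)$ for each $h$. All of them are constructed from these bounds and share the matrices $J_k$ and $W_k$.

At estimator step $k$, a prediction model is obtained from the convex problem
$$\begin{aligned}
\min_{\Psi^h,\tilde\Theta_h}\quad&\sum_h\big\|(\Psi^h-\hat\Psi^h)(P^h)^{-1/2}\big\|_F^2\\
\text{s.t.}\quad&(\tilde\Theta_0,\dots,\tilde\Theta_{H-1})\in\Sigma_H,\qquad\|\tilde\Theta_hS-\Psi^hJ_k\|\le3r\ \text{ for all }h.
\end{aligned} \tag{19}$$
With $[\tilde A_h\;\,\tilde B_h]=[\bar A\;\,\bar B]+\tilde\Theta_hV$ and weights $Q,R\succ0$, the MPC problem is
$$\begin{aligned}
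\min_{\bar u}\quad&\sum_{h<H}\big(\bar x_h^\top Q\bar x_h+\bar u_h^\top R\bar u_h\big)\\
\text{s.t.}\quad&\bar x_0=x_t,\qquad\bar x_{h+1}=\tilde A_h\bar x_h+\tilde B_h\bar u_h,\\
&\|\bar u_h\|\le\kappa\|x_t\|,\qquad\|\bar x_H\|\le\lambda\|x_t\|.
\end{aligned} \tag{20}$$

**Algorithm 1.** Start at $t=0$.

1. Set $k=0$, and set $\hat\Psi^h=0$ and $P^h=I$ for all $h$.
2. If $\|x_t\|\le\delta$, apply zero inputs for $H$ steps, increase $t$ by $H$, and go to 1.
3. Solve (19), and replace each $\hat\Psi^h$ by the optimal $\Psi^h$.
4. Solve (20), and apply $u_{t+h}=\bar u_h$ for $h\in\mathbb I_{[0,H-1]}$.
5. Update each estimator $h$ by step $k$ of (7), using the data
$$\xi^h_k=\frac{O\,(x_{t+h},u_{t+h})}{\mu\|x_t\|},\qquad y^h_k=\frac{x_{t+h+1}-\bar Ax_{t+h}-\bar Bu_{t+h}}{\mu\|x_t\|}.$$
6. Increase $k$ by one and $t$ by $H$, and go to 2.

The closed loop has the following properties.

**Theorem 5.** Suppose Assumptions 1–3 hold and
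$$\Gamma<\frac{1-\lambda}{8(1+\kappa)H^3b^{2H-2}}. \tag{21}$$
Choose $r>H\Gamma$ with $\rho<1$, which is possible by (21). Then, for system (18) under Algorithm 1,

(i) problems (19) and (20) are feasible whenever they are posed;

(ii) there is a constant $C$, independent of $x_0$, $\bar\omega$, the noise and the admissible sequence, such that
$$\|(x_t,u_t)\|\le C\big(\rho^{t/H}\|x_0\|+\bar\omega\big)\qquad\text{for all }t\in\mathbb N.$$

*Proof.* Call a block of $H$ steps *active* if its initial state has norm greater than $\delta$.

**Part I:** By (5), the true window and the corresponding true matrices $\Psi^h_k$ are feasible for (19). Since the selected model lies in $\Sigma_H$, Assumption 3 makes (20) feasible. This proves (i).

**Part II:** Consider an active block starting at time $t$, and let $a_h=\|(x_{t+h},u_{t+h})\|/\|x_t\|$. Since $\bar\omega\le\|x_t\|$, we have $a_0\le1+\kappa$ and $a_{h+1}\le ba_h+1+\kappa$. Hence $a_h\le\mu$ for $h<H$. Also, $\bar\omega/(\mu\|x_t\|)\le r/5$. The data in step 5 therefore satisfy (4).

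The deviation from the predicted state obeys
$$x_{t+h+1}-\bar x_{h+1}=\tilde A_h(x_{t+h}-\bar x_h)+\mu\|x_t\|\,(y^h_k-\tilde\Theta_hS\xi^h_k).$$
By the last constraint in (19), $\|y^h_k-\tilde\Theta_hS\xi^h_k\|\le\|e^h_k\|+3r$, where $e^h_k$ is the prediction error of estimator $h$. Together with $\|\tilde A_h\|\le b$, this gives
$$\|x_{t+H}\|\le g_k\|x_t\|,\qquad g_k=\lambda+\mu b^{H-1}\sum_{h<H}\big(\|e^h_k\|+3r\big). \tag{22}$$

**Part III:** Consider $K$ consecutive active blocks that follow an execution of step 1 at time $t_0$. Problem (19) projects the tuple of estimates onto a closed convex set containing the true tuple. The projection uses the norm that appears in the storage functions, so it does not increase their sum over $h$. Summing (9) over $h$ and $k$ yields
$$\sum_{k<K}\sum_{h<H}\|e^h_k\|\le5rHK+HC_0.$$
Hence $\sum_{k<K}g_k\le\rho K+C_1$ with $C_1=\mu b^{H-1}HC_0$. By (22) and the mean inequality,
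$$\|x_{t_0+KH}\|\le\exp(C_1/\rho)\,\rho^K\|x_{t_0}\|.$$

Within an active block, the state and input are bounded by $\mu$ times the norm of its initial state. During an inactive block and at its end, the state norm is at most $b^H(\delta+H\bar\omega)$, which is a fixed multiple of $\bar\omega$. Every maximal run of active blocks starts either at time zero or at the end of an inactive block. Combining these bounds proves (ii). ∎

**Remark 6.** For $V=I$, we have $\Gamma\le L_{(n+m)}$. The right-hand side of (21) depends only on $H$, $\lambda$, $\kappa$ and $b$. In contrast, $C$ also depends on the dimensions and the selected lags, and it can be large. A constraint $\|C_xx_t+C_uu_t\|\le1$ as in [1] holds whenever $\|[C_x\;\,C_u]\|\,C(\|x_0\|+\bar\omega)\le1$. We do not claim a larger region of constraint satisfaction.

## VI. Examples

### A. Slow Variation Combined with Approximate Periodicity

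Consider (11) with $SO_x=I$, and suppose
$$\|A_{t+1}-A_t\|\le\beta,\qquad\|A_{t+p}-A_t\|\le\beta.$$
Below the cap $2\alpha$, the tightened bounds are $L_i=\beta\min\{|a|+|a'|:a,a'\in\mathbb Z,\ a+a'p=i\}$. If $p>2k$ and $k\beta<2\alpha$, exactly $k(k+1)$ positive lags satisfy $L_i\le k\beta$. For large $p$ and $\alpha$, the optimal rate is therefore of order $\sqrt n\,\beta$. With either bound alone, it is of order $n\beta$.

For instance, let $n=10^4$, $p=1440$, $\beta=10^{-3}$ and $\alpha=5$. Either bound alone gives $L_{(n)}=10$, so every controller admits a system with $\|x_t\|\ge2^t\|x_0\|$. Both bounds together give $L_{(n)}=0.1$, and hence $\rho^\star\le1/2$.

### B. Hölder Continuous and Almost Periodic Dynamics

Consider (11) with $d=n$, $\sigma_j=j^{-a}$ and $L_i=\min\{\beta i^h,2\alpha\}$, where $a\ge0$, $0<h\le1$ and $2\alpha\ge\beta n^h$. Then $\gamma=\beta n^{\max\{h-a,0\}}$. For $a\ne h$, the dyadic partition gives $\Gamma\le\gamma/(1-2^{-|h-a|})$, so Theorem 3 is sharp up to a factor independent of $n$. The tolerable $\beta$ has order $n^{a-h}$ if $a<h$, and order one if $a>h$.

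If $\Theta_t$ is almost periodic, the bounds $L_i=\sup_t\|\Theta_{t+i}-\Theta_t\|$ satisfy $L_{(1)}=0$. Lemma 1(ii) then gives $\Gamma=0$. The controller in Theorem 3(ii) achieves faster than exponential convergence without knowing any frequency.

### C. Unknown Input Matrix

Let $m=n$, $V=I$, $\bar A=0$ and $\bar B=2\alpha I$, and let $\Sigma_p$ be the ball of radius $\alpha\ge1$. No single gain stabilizes this prior set. However, the input $u=-B^{-1}Ax$ satisfies $\|u\|\le\|x\|$, so Assumption 3 holds with $H=\kappa=1$ and any $\lambda\in(0,1)$.

Since $\Gamma\le L_{(2n)}\le2L_{(n)}$, Theorem 5 gives stabilization whenever $L_{(n)}<1/32$. If $L_{(n)}\ge5$, Theorem 2 rules it out, already for the systems with $B_t=\bar B$. Neither threshold depends on $n$ or $\alpha$.

## VII. Conclusion

For fully actuated LTV systems with a known input matrix and a norm-ball prior, the $n$-th smallest tightened variation bound determines the optimal deterministic decay rate within a factor of five. For ellipsoidal bounds of a common shape, $\max_j\sigma_jL_{(j)}$ determines the rate up to a logarithmic factor. For general noisy systems that are uniformly stabilizable with known dynamics, sufficiently small ordered bounds yield a recursively feasible and stabilizing MPC scheme without a backup controller.

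Two questions remain open. The worst ratio $\rho^\star/\gamma$ in dimension $n$ lies between the orders $\sqrt{\log\log n}$ and $\log n$, and we have not determined it. Also, the lower bounds apply to each fixed realization of a randomized controller, but they do not rule out better guarantees that hold only in probability.
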